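# Convex Extreme Regression with Heavy-Tailed Elliptical Predictors Is Approximately Low-Dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dimension reduction for extreme regression rests on the hypothesis that a few linear combinations of the predictors govern the tail of the response. We prove an approximate form of this hypothesis for a large class of models. The $p$ predictors follow a Gaussian scale mixture with a Pareto-type tail of index $\alpha>1$, such as a multivariate $t$ law. The response is quasi-convex in the predictors, and a moment condition prevents the noise from driving the extremes. At every sufficiently high threshold, $\exp\{C\varepsilon^{-1}\log^2(1/\varepsilon)\}$ linear combinations then reproduce the conditional exceedance probability with relative $L^1$ error $\varepsilon$, however large $p$ is. Given the location and scatter, or accurate estimates of them, a contour-projected second moment finds these combinations from the same number of exceedances per predictor. Among reductions to at most $p/4$ dimensions, both numbers are optimal up to the squared logarithm in the exponent. With known location and scatter, as $p\to\infty$ and exceedances become rare, the conditional exceedance probability can be estimated uniformly consistently if and only if the expected number of exceedances grows faster than $p$. For rapidly varying radial tails, such as the normal, even the Euclidean norm admits no reduction.

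*Keywords and phrases:* conditional extremes, contour projection, convexity, heavy tails, minimax rate, sufficient dimension reduction.

## 1. Introduction

Only a small part of a sample is informative about the tail of a response, so extreme regression with many predictors requires some form of dimension reduction. Gardes (2018), Bousebata et al. (2023) and Aghbalou et al. (2024) developed such reductions; see Engelke et al. (2026) for a review. Chen & Zeng (2024) used the contour projection of Luo et al. (2009) to accommodate heavy-tailed elliptical predictors.

These methods are designed for models that possess a low-dimensional sufficient subspace. Many responses of interest come with no such subspace. Examples are the largest loss among many portfolios, the total payment on many excess-of-loss contracts, and the maximum drawdown of a price path. Such responses involve all the predictors, but they are convex in them.

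In this paper, we show that convexity and heavy tails together produce an approximately sufficient subspace whose dimension does not depend on $p$. We assume that the predictors form a Gaussian scale mixture with tail index $\alpha>1$, that the response is quasi-convex in them, and that the noise does not drive the extremes. The precise conditions are (A1)–(A3) below. Let $\pi$ be the exceedance probability and $k$ the expected number of exceedances.

We make four contributions.

First, the leading $m$ eigenvectors of the contour-projected tail second moment are sufficient up to a relative error $\{\log\min(m,1/\pi)\}^{-1+o(1)}$ (Theorem 1). This fails for rapidly varying tails (Theorem 2).

Second, the sample eigenvectors achieve the error $\{\log\min(m,k/p,1/\pi)\}^{-1+o(1)}$ when location and scatter are known or accurately estimated (Theorem 3). No eigengap or exhaustiveness assumption is used.

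Third, for $m\le p/4$, no estimator has worst-case error of smaller order than $1/\log\{2+\min(m,k/p)\}$ (Theorem 4). The slow rate is therefore intrinsic. A squared iterated logarithm separates our upper and lower bounds, and we do not close this gap.

Fourth, with known location and scatter, $p\to\infty$ and $\pi\to0$, the conditional exceedance probability itself is uniformly consistently estimable exactly when $k/p\to\infty$ (Theorem 5).

The closest statistical work is Chen & Zeng (2024). Our estimator is a single-threshold version of their COPES-SAVE, which descends from Cook & Weisberg (1991). They prove consistency for fixed $p$, assuming that the central extreme subspace has dimension below $p/2$ and is exhausted by the second moment. Principal components of one class of observations were also used by Vempala (2010) for convex sets and by Chen et al. (2021) for neural networks, in both cases with Gaussian predictors and an assumed low-dimensional structure. Without that structure, learning a convex set under the Gaussian law needs $\exp(c\sqrt p)$ observations (Klivans et al. 2008).

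Our proofs draw on Gaussian analysis. De et al. (2024) showed that every norm of a Gaussian vector is close to a function of boundedly many linear forms. Their bound is doubly exponential in a power of $1/\varepsilon$, and Nadimpalli (2026) made it singly exponential. De et al. (2021) interpreted second moments of symmetric convex sets as influences, in analogy with the junta theorem of Friedgut (1998). Lemma 1 below belongs to this line of work. It reads the subspace from a second moment and has an exponent nearly linear in $1/\varepsilon$. Its use of hypercontractivity follows the pattern of Friedgut (1998), and its interpolation in the noise level follows Chatterjee (2014).

Section 2 fixes the setting. Section 3 gives the population results, and Section 4 treats estimation. The proofs are in the Supplementary Material, which follows the main text.

## 2. Background

### 2.1 Notations

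We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$. Throughout, $G\sim N(0,I_p)$. Put
$$\omega(t)=\frac{(\log\log t)^2}{\log t}\quad (t\ge e^8),\qquad \omega(t)=\omega(e^8)\quad(t<e^8).$$
This function is nonincreasing, and $\omega(t^b)\le C_b\,\omega(t)$ for every $b>0$.

Positive constants $c,C,c_0,p_0,\pi_0,\lambda_0$ depend only on the parameters $(\alpha,a,\kappa,A)$ in (A1)–(A3). In particular, they do not depend on $p$ or on the threshold. The values of $c$ and $C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.2 Dimension reduction for extremes

Fix a threshold $y$ with $\pi=\Pr(Y>y)>0$, and let $\eta(x)=\Pr(Y>y\mid X=x)$. The error of reducing $X$ to $P_{\mathcal S}X$ is
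$$\Delta(\mathcal S)=\frac{E\,|\eta(X)-\Pr(Y>y\mid P_{\mathcal S}X)|}{\pi}\in[0,2].$$
Aghbalou et al. (2024) call $\mathcal S$ an extreme sufficient dimension reduction space if $\Delta(\mathcal S)\to0$ as $y$ tends to the upper endpoint of $Y$. They also show that $\Delta(\mathcal S)$ bounds the increase in the class-balanced Bayes risk for predicting a rare exceedance.

Conditional expectation is an $L^1$ contraction, so every measurable $g$ satisfies
$$\Delta(\mathcal S)\le 2\pi^{-1}E|\eta(X)-g(P_{\mathcal S}X)|.\tag{2.1}$$

### 2.3 Gaussian scale mixtures

Let $X=\mu+W\Sigma^{1/2}G$, where $\Sigma$ is positive definite and $W>0$ is independent of $G$. Fix $\alpha>1$, $a>0$, $\kappa\in(0,1]$ and $A\ge1$.

**(A1)** $W$ has a density $f_W$ with $|w^{\alpha+1}f_W(w)-a|\le A\min(1,w^{-\kappa})$ for all $w>0$.

The multivariate $t$ and slash laws with tail index $\alpha$ satisfy (A1), with parameters that do not depend on $p$. The standardized contour projection of $X$ is
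$$U=\frac{\Sigma^{-1/2}(X-\mu)}{\|\Sigma^{-1/2}(X-\mu)\|}=\frac G{\|G\|}.$$

## 3. Approximate dimension reduction subspaces

Let $Y=f(X,\xi)$, where $f$ is measurable and the noise $\xi$ is independent of $(W,G)$. The noise may take values in any measurable space. Write $\pi_\xi=\Pr(Y>y\mid\xi)$.

**(A2)** For every $\xi$, the set $K_\xi=\{x:f(x,\xi)\le y\}$ is closed and convex.

**(A3)** $E\pi_\xi^{1+\kappa}\le A\pi^{1+\kappa}$.

**Remark 1.** Assumption (A2) holds whenever $f$ is convex in $x$, and (A3) is automatic without noise. For an example with noise, take $Y=\xi_1h\{\Sigma^{-1/2}(X-\mu)\}+\xi_2$. Here $h\ge0$ is convex and positively homogeneous of degree one, $Eh(G)=1$, and $\xi_1>0$. For large $y$, Lemma 2(i) below gives $\pi_\xi\le C\{(\xi_1+|\xi_2|)/y\}^\alpha$, while $y^\alpha\pi$ stays bounded away from zero. Thus (A3) holds, uniformly in $h$ and $p$, when $\xi_1$ and $\xi_2$ have moments of order $\alpha(1+\kappa)$. Assumption (A3) excludes extremes caused mainly by rare values of the noise.

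Define
$$T=p\,E(UU^\top\mid Y>y),\qquad \mathcal S_m=\Sigma^{-1/2}\operatorname{span}(v_1,\dots,v_m),$$
where $v_1,\dots,v_m$ are orthonormal eigenvectors for the $m$ largest eigenvalues of $T$. Ties are broken arbitrarily.

**Theorem 1.** *Under (A1)–(A3), for all $1\le m\le p$,*
$$\Delta(\mathcal S_m)\le C\,\omega\{\min(m,1/\pi)\}.$$

Thus, for $\varepsilon\le1/2$, we have $\Delta(\mathcal S_m)\le\varepsilon$ as soon as $m$ and $1/\pi$ exceed $\exp\{C\varepsilon^{-1}\log^2(1/\varepsilon)\}$.

The mechanism is as follows. Given $\xi$, an exceedance is an event $\{Wh_\xi(G)>1\}$, where $h_\xi$ is the gauge of the standardized set $K_\xi$. Because $W$ has a power tail, a small relative error in $h_\xi$ alters only a small fraction of this event, however rare the event is. It therefore suffices to approximate the gauge, which the next lemma does. We call a function *sublinear* if it is convex and positively homogeneous of degree one.

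**Lemma 1.** *Let $\alpha>1$, let $h:\mathbb R^p\to[0,\infty)$ be sublinear, and suppose that $\psi=h^\alpha$ satisfies $E\psi(G)=1$. Then*
$$H_\psi=E\{\psi(G)(GG^\top-I)\}$$
*is positive semi-definite with trace $\alpha$. If $\lambda>0$ and $v^\top H_\psi v\le\lambda$ for all unit vectors $v\perp\mathcal S$, then*
$$E\big|\psi(G)-E\{\psi(G)\mid P_{\mathcal S}G\}\big|\le C\,\omega(1/\lambda).$$

Two further steps lead to Theorem 1. Different values of $\xi$ may involve different directions, and we show that the directions missed by $\mathcal S_m$ average out. We then recover the unobserved scale $W$ from the length of the reduced predictor.

The conclusion fails for light tails.

**Theorem 2.** *Let $X=RU$, where $U$ is uniform on the unit sphere and independent of the unbounded variable $R>0$. Assume that $\Pr(R>ty)/\Pr(R>y)\to0$ as $y\to\infty$, for every $t>1$. For $Y=\|X\|$ and every subspace $\mathcal S\ne\mathbb R^p$, we have $\Delta(\mathcal S)\to2$ as $y\to\infty$.*

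This covers the normal and contaminated normal laws. The limit $2$ is the largest possible error, and it occurs even when only one direction is discarded.

## 4. Estimation and minimax theory

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and put $k=n\pi$.

### 4.1 Estimation of the subspace

Given a location $\widehat\mu$ and a positive definite scatter $\widehat\Sigma$, let $u_i$ be the unit vector in the direction of $\widehat\Sigma^{-1/2}(x_i-\widehat\mu)$. Let $\widehat T$ be the average of $pu_iu_i^\top$ over the indices with $y_i>y$, with $\widehat T=I$ if there are none. Define
$$\widehat{\mathcal S}_m=\widehat\Sigma^{-1/2}\operatorname{span}(\widehat v_1,\dots,\widehat v_m)$$
from the leading eigenvectors of $\widehat T$. Rescaling $\widehat\Sigma$ does not change this subspace.

**Theorem 3.** *Assume (A1)–(A3), and let $1\le m\le p$.*

*(i) If $\widehat\mu=\mu$ and $\widehat\Sigma=\Sigma$, then*
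$$E\Delta(\widehat{\mathcal S}_m)\le C\,\omega\{\min(m,\,k/p,\,1/\pi)\}.$$

*(ii) Suppose that $EW^{-2}\le A$ and that, with probability at least $1-\varepsilon_0$,*
$$\|\Sigma^{-1/2}(\widehat\mu-\mu)\|\le\varepsilon_0,\qquad\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|\le\varepsilon_0 .$$
*Then the bound in (i) holds with $1/\varepsilon_0$ included in the minimum. The estimates $\widehat\mu$ and $\widehat\Sigma$ may use the same data as $\widehat T$.*

**Remark 2.** The estimate also serves at thresholds beyond the data. Suppose that (A2) and (A3) hold at $y'>y$, and that the matrices $T$ at $y$ and $y'$ differ by at most $\varepsilon_0$ in norm. Then the error of $\widehat{\mathcal S}_m$ at $y'$ obeys the same bound, with $1/\varepsilon_0$ included in the minimum. This follows because the proof uses $\widehat T$ only through its distance from $T$.

### 4.2 Lower bounds

Fix a law of $W$ satisfying (A1), and let $\mu$ and $\Sigma$ be known. Let $\mathcal M(p,\pi)$ be the class of responses that satisfy (A2), (A3) and $\Pr(Y>y)=\pi$. For an estimator $\widehat\eta$ of $\eta$, put
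$$L(\widehat\eta)=\pi^{-1}\int|\widehat\eta(x)-\eta(x)|\Pr(X\in dx).$$

**Theorem 4.** *There are constants $p_0,\pi_0,c$ such that the following holds for $p\ge p_0$ and $\pi\le\pi_0$.*

*(i) If $1\le m\le p/4$, every estimator $\widehat{\mathcal S}$ of dimension at most $m$ satisfies*
$$\sup_{\mathcal M(p,\pi)}E\Delta(\widehat{\mathcal S})\ge\frac{c}{\log\{2+\min(m,k/p)\}}.$$

*(ii) If $k\le cp^2$, every estimator $\widehat\eta$ satisfies*
$$\sup_{\mathcal M(p,\pi)}EL(\widehat\eta)\ge \frac c{\log(2+k/p)}.$$

In the setting of (i), suppose that $\Lambda=\min(m,k/p)\to\infty$ and $\pi\le1/\Lambda$. The minimax error is then $(\log\Lambda)^{-1+o(1)}$, and $\widehat{\mathcal S}_m$ attains it within a factor $C(\log\log\Lambda)^2$.

### 4.3 Estimation of the conditional exceedance probability

Let $\mu$ and $\Sigma$ be known, and standardize so that $\mu=0$ and $\Sigma=I$. For an $m$-dimensional subspace $\mathcal S$, cut its unit sphere by a grid of cubes of side $m^{-3/2}$. This gives at most $(3m)^{2m}$ patches, each of diameter at most $1/m$. A *cell* consists of all $x\in\mathcal S$ whose direction lies in a given patch and whose length lies in a given interval $[(1+1/m)^j,(1+1/m)^{j+1})$, $j\in\mathbb Z$.

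Take two independent samples of size $n$. From the first, compute $\widehat{\mathcal S}_m$ with $m=\min(p,\lfloor\sqrt{\log k}\rfloor)$. Project the second sample onto this subspace. Let $\widehat\eta(x)$ be the proportion of exceedances in the cell containing the projection of $x$, or zero if that cell is empty.

**Theorem 5.** *Assume (A1), let $\mu$ and $\Sigma$ be known, and let $p\to\infty$ and $\pi\to0$. If $k/p\to\infty$, this estimator satisfies*
$$\sup_{\mathcal M(p,\pi)}EL(\widehat\eta)\to0 .$$
*If $k/p$ does not tend to infinity, no estimator has this property.*

## Supplementary Material

By affine equivariance, we take $\mu=0$ and $\Sigma=I$, so that $X=WG$. When a subspace $\mathcal S$ is fixed, we write $P=P_{\mathcal S}$ and $Q=I-P$.

### S1. Standard tools

We use the Gaussian Poincaré inequality and the following facts.

**(F1)** A sublinear $h\ge0$ is the support function of a compact convex set $\mathcal T\ni0$, and $\nabla h\in\mathcal T$ almost everywhere. Put $M=Eh(G)$. Since $E(t^\top G)_+\le M$ for $t\in\mathcal T$, the function $h$ is $3M$-Lipschitz. Gaussian concentration gives $\|h(G)\|_q\le C_qM$. By Sudakov's inequality, $\mathcal T$ has an $\varepsilon$-net of size at most $\exp(CM^2/\varepsilon^2)$ (Vershynin 2018, Chapters 5 and 7).

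**(F2)** If $G$ and $G_\rho$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then for all Borel sets $B_1,B_2$,
$$\Pr(G\in B_1,G_\rho\in B_2)\le\{\Pr(G\in B_1)\Pr(G\in B_2)\}^{1/(1+|\rho|)} .$$
This is hypercontractivity (O'Donnell 2014, Chapter 11).

**(F3)** For orthogonal projections $P_1,P_2$, the correlation between a function of $P_1G$ and a function of $P_2G$ is at most $\|P_1P_2\|$ in absolute value (Janson 1997, Chapter 10).

**(F4)** Suppose that all unit projections of a vector in $\mathbb R^p$ have sub-Gaussian norm at most $C$. The sample second moment of $N\ge p$ independent copies then has expected spectral error at most $C'\sqrt{p/N}$ (Vershynin 2018, Chapter 4).

**(F5)** A function of a Haar matrix in $SO(p)$ that is $b$-Lipschitz in Frobenius norm is sub-Gaussian with variance proxy $Cb^2/p$ (Meckes 2019, Chapter 5).

**(F6)** If $F(B,s)$ is sub-Gaussian with variance proxy $\sigma^2$ for each fixed $s$, then
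$$EF(B,\widehat s)\le\sup_sEF(B,s)+(2\sigma^2\mathcal I)^{1/2},$$
where $\mathcal I$ is the mutual information between $B$ and $\widehat s$ (Xu & Raginsky 2017).

### S2. Proof of Lemma 1

*Step 1: the matrix controls the gradient.* Polar coordinates give $E\{\psi(G)\|G\|^2\}=p+\alpha$, so $\operatorname{tr}H_\psi=\alpha$.

On any line with unit direction $v$, the function $\psi$ is convex. Its second derivative, as a measure, dominates
$$\alpha(\alpha-1)h^{\alpha-2}(\partial_vh)^2\,1\{h>0\}=(1-1/\alpha)\frac{(\partial_v\psi)^2}{\psi}1\{\psi>0\}.$$
Two Gaussian integrations by parts give
$$v^\top H_\psi v\ge(1-1/\alpha)\,E\{(\partial_v\psi)^2/\psi;\ \psi>0\}\ge0 .$$
Since $Eh(G)\le1$, (F1) gives $E\|\nabla\psi\|^2\le C$ and $E(\psi\|\nabla\psi\|^2)\le C$. Also $\nabla\psi=0$ where $\psi=0$. The Cauchy–Schwarz inequality yields $E(\partial_v\psi)^2\le C(v^\top H_\psi v)^{1/2}$. Hence $V=Q\nabla\psi$ satisfies
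$$\|E(VV^\top)\|\le C\lambda^{1/2},\qquad E\|V\|^2\le C .$$

*Step 2: quantization.* Put $\ell=\log(1/\lambda)$. We may assume that $\ell$ is large, because the quantity to be bounded is at most $2$.

In $V=\alpha h^{\alpha-1}Q\nabla h$, replace $\nabla h$ by a nearest point of a $(1/\ell)$-net of $\mathcal T$. Truncate $h^{\alpha-1}$ at $\ell$ and round it down to a multiple of $1/\ell$. By (F1), this changes $V$ by at most $C/\ell$ in $L^2$, and the result takes $N\le\exp(C\ell^2)$ values.

Let $V'$ be the conditional expectation of $V$ given the resulting partition. Then $\|V-V'\|_2\le C/\ell$. Moreover $\Gamma=E(V'V'^\top)\preceq E(VV^\top)$, so
$$\|\Gamma\|_F\le(\|\Gamma\|\operatorname{tr}\Gamma)^{1/2}\le C\lambda^{1/4}.$$

*Step 3: decay under smoothing.* Let $O_tF(x)=EF\{e^{-t}x+(1-e^{-2t})^{1/2}G\}$ be the Ornstein–Uhlenbeck semigroup, and put
$$\Psi(t)=\|O_tV'\|_2^2=E\{V'(G)^\top V'(G_\rho)\},\qquad\rho=e^{-2t}.$$
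Let $V'$ take the value $z_i$ on a part of probability $q_i$. At $t_0=\log\ell$ we have $\rho=\ell^{-2}$. By (F2) and the Cauchy–Schwarz inequality,
$$\Psi(t_0)\le\sum_{i,j}|z_i^\top z_j|(q_iq_j)^{1/(1+\rho)}\le\|\Gamma\|_F\sum_iq_i^{(1-\rho)/(1+\rho)}\le\|\Gamma\|_FN^{2\rho}\le C\lambda^{1/4}.$$
The Hermite expansion writes $\Psi$ as a nonnegative combination of the functions $e^{-2jt}$, so $\Psi$ is log-convex. For $s=8(\log\ell)^2/\ell\le t_0$, it follows that
$$\Psi(s)\le\Psi(0)^{1-s/t_0}\Psi(t_0)^{s/t_0}\le C\lambda^{s/(4t_0)}=C\ell^{-2}.$$
Thus $\|O_sV\|_2\le C/\ell$. Since $Q\nabla O_s\psi=e^{-s}O_sV$, the Poincaré inequality on $\mathcal S^\perp$ gives
$$E|O_s\psi-E(O_s\psi\mid PG)|\le C/\ell .$$

*Step 4: the cost of smoothing.* Jensen's inequality and homogeneity give $O_s\psi(x)\ge\psi(e^{-s}x)=e^{-\alpha s}\psi(x)$. The functions $\psi$ and $O_s\psi$ have the same mean, so
$$E|\psi-O_s\psi|=2E(\psi-O_s\psi)_+\le2\alpha s .$$
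Therefore $E|\psi-E(\psi\mid PG)|\le4\alpha s+C/\ell\le C\omega(1/\lambda)$. ∎

### S3. The tail second moment

Let $\phi(s)=\Pr(sW>1)$. By (A1), $\phi'(s)=s^{\alpha-1}[a+O\{\min(1,s^\kappa)\}]$. Consequently, for $s,t\ge0$,
$$|\phi(s)-\phi(t)|\le C|s^\alpha-t^\alpha|,\qquad|\phi(s)-as^\alpha/\alpha|\le Cs^{\alpha+\kappa},\qquad\phi(s)\ge c\min(1,s^\alpha).\tag{S.1}$$
By (A3), every $D\ge1$ satisfies
$$E[\pi_\xi1\{\pi_\xi\notin[\pi/D,D\pi]\}]\le\pi/D+A\pi D^{-\kappa}\le C\pi D^{-\kappa}.\tag{S.2}$$

If $\pi_\xi<1/2$, the origin is interior to $K_\xi$, since otherwise $K_\xi$ would lie in a half-space of probability $1/2$. The gauge $h_\xi$ of $K_\xi$ is then finite, nonnegative and sublinear. Given $\xi$, the exceedance event is $\{Wh_\xi(G)>1\}$.

In expressions indexed by $\xi$, expectations and norms keep $\xi$ fixed, and $E_\xi$ denotes integration over $\xi$. For $0<\pi_\xi<1/2$, put
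$$M_\xi=Eh_\xi(G),\qquad\psi_\xi=h_\xi^\alpha/Eh_\xi^\alpha(G),\qquad H_\xi=H_{\psi_\xi}.$$

**Lemma 2.** *Under (A1) and (A2), there is $c_0\in(0,1/2)$ with the following properties.*

*(i) If $0<\pi_\xi\le c_0$, then $\pi_\xi\asymp M_\xi^\alpha\asymp Eh_\xi^\alpha(G)$.*

*(ii) The function $r(G)=\Pr(Y>y\mid G)/\pi$ satisfies $\|r\|_2\le C$.*

*(iii) Assume also (A3) and $\sqrt\pi\le c_0$. The matrix*
$$H=\pi^{-1}E_\xi[\pi_\xi H_\xi1\{0<\pi_\xi\le\sqrt\pi\}]$$
*satisfies $H\succeq0$, $\operatorname{tr}H\le\alpha$ and $\|T-I-H\|\le C(p^{-1}+\pi^c)$.*

*Proof.* (i) We have $\pi_\xi=E\phi\{h_\xi(G)\}$. By (F1) and the Paley–Zygmund inequality, $\Pr\{h_\xi(G)\ge M_\xi/2\}\ge c$. Then (S.1) gives $c\min(1,M_\xi^\alpha)\le\pi_\xi\le CM_\xi^\alpha$. This proves (i) for small $c_0$.

(ii) For $\pi_\xi>0$, let $r_\xi(G)=\Pr(Y>y\mid\xi,G)/\pi_\xi$. If $\pi_\xi>c_0$, then $r_\xi\le1/c_0$. Otherwise $r_\xi\le C\psi_\xi$. In both cases $\|r_\xi\|_2\le C$, and $r$ is a mixture of the $r_\xi$.

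(iii) The first two claims follow from Lemma 1. For $0<\pi_\xi\le c_0$, write $\phi(h_\xi)=ah_\xi^\alpha/\alpha+d_\xi$, where $\|d_\xi\|_2\le CM_\xi^{\alpha+\kappa}$. Then
$$\|r_\xi-\psi_\xi\|_2=\pi_\xi^{-1}\|d_\xi-\psi_\xi Ed_\xi\|_2\le C\pi_\xi^{\kappa/\alpha}.$$
Polar coordinates give
$$E\{pUU^\top\psi_\xi(G)\}=\frac p{p+\alpha}(I+H_\xi).$$
Now $T=\pi^{-1}E_\xi[\pi_\xi E\{pUU^\top r_\xi(G)\}]$, and $\|p(v^\top U)^2\|_2\le\sqrt3$ for unit $v$. Replacing $r_\xi$ by $\psi_\xi$ on $\{0<\pi_\xi\le\sqrt\pi\}$ therefore costs at most $C\pi^{\kappa/(2\alpha)}$. By (S.2), the remaining values of $\xi$ have total weight at most $C\pi^{\kappa/2}$. ∎

### S4. The main approximation

**Proposition 1.** *Assume (A1)–(A3), and let $\pi\le\lambda\le\lambda_0$ for a sufficiently small constant $\lambda_0$. Suppose that $m=\dim\mathcal S\ge1/\lambda$ and that $v^\top Hv\le\lambda$ for all unit $v\perp\mathcal S$. Then there is a function $g$ on $\mathcal S$, constant on the cells of Section 4.3, such that*
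$$E|\eta(X)-g(PX)|\le C\pi\,\omega(1/\lambda).$$

*Proof.* Put $D=\lambda^{-1/40}$ and $\delta=\lambda^{1/4}$. Let $\mathcal G=\{\xi:\pi/D\le\pi_\xi\le D\pi\}$, and let $E_{\mathcal G}$ denote integration over $\xi$ restricted to $\mathcal G$. On $\mathcal G$ we have $\pi_\xi\le\sqrt\pi\le c_0$. Define
$$\eta_0(x)=E_{\mathcal G}1\{h_\xi(x)>1\}.$$
By (S.2), $E|\eta(X)-\eta_0(X)|\le C\pi D^{-\kappa}$.

*Step 1: reduction for each value of the noise.* Let $P_\xi$ project onto the eigenvectors of $QH_\xi Q$ with eigenvalues above $\delta$. Its range lies in $\mathcal S^\perp$, and
$$P_\xi\preceq QH_\xi Q/\delta,\qquad\operatorname{tr}P_\xi\le\alpha/\delta .$$
Every unit vector $v$ orthogonal to $\mathcal S$ and to the range of $P_\xi$ satisfies $v^\top H_\xi v\le\delta$. Put
$$\bar h_\xi=[E\{h_\xi^\alpha(G)\mid PG,P_\xi G\}]^{1/\alpha},\qquad\eta_1=E_{\mathcal G}1\{W\bar h_\xi>1\}.$$
Integrate over $W$, and then apply (S.1), Lemma 1 and Lemma 2(i). This gives
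$$E|\eta_0(X)-\eta_1|\le E_{\mathcal G}E|\phi\{h_\xi(G)\}-\phi(\bar h_\xi)|\le C\,\omega(1/\delta)E_{\mathcal G}\pi_\xi\le C\pi\,\omega(1/\lambda).\tag{S.3}$$

*Step 2: averaging over the noise.* On $\mathcal G$ we have $1\le D\pi_\xi/\pi$. Hence $\bar P=E_{\mathcal G}P_\xi$ satisfies $\bar P\preceq(D/\delta)QHQ$, and
$$\operatorname{tr}\bar P^2\le\|\bar P\|\operatorname{tr}\bar P\le\alpha D\lambda/\delta^2=\alpha D\lambda^{1/2}.$$
Given $(W,PG)$, the indicator $1\{W\bar h_\xi>1\}$ is a function of $P_\xi G$. By (F3), the conditional covariance of the indicators for $\xi$ and $\xi'$ is at most $\{\operatorname{tr}(P_\xi P_{\xi'})\}^{1/2}$. Integrating over $\xi$ and $\xi'$, we obtain
$$\operatorname{Var}(\eta_1\mid W,PG)\le(\operatorname{tr}\bar P^2)^{1/2}\le CD^{1/2}\lambda^{1/4}.$$

Let $w_0=(D^2\pi)^{-1/\alpha}$. Then $\Pr(W>w_0)\le CD^2\pi$. For $\xi\in\mathcal G$,
$$\Pr(W\le w_0,\,W\bar h_\xi>1)\le E[\phi(\bar h_\xi)1\{w_0\bar h_\xi>1\}]\le Cw_0^\alpha E\bar h_\xi^{2\alpha}\le Cw_0^\alpha\pi_\xi^2\le C\pi_\xi/D.\tag{S.4}$$
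Use the variance bound on $\{W>w_0\}$ and (S.4) on its complement. This gives
$$E|\eta_1-E(\eta_1\mid W,PG)|\le C\pi(D^{9/4}\lambda^{1/8}+D^{-1})\le C\pi/D .$$
Together with (S.3), it follows that
$$E|\eta_0(X)-E\{\eta_0(X)\mid W,PG\}|\le C\pi\,\omega(1/\lambda).\tag{S.5}$$

*Step 3: removing the scale.* Choose a point in each cell, and let $x^*$ be the chosen point in the cell of $x$. Then $\|x^*-x\|\le2\|x\|/m$. Define
$$g(x)=E\eta_0(x^*+m^{-1/2}\|x^*\|QG),\qquad X^*=(PX)^*+m^{-1/2}\|(PX)^*\|QG .$$
The function $g$ is constant on cells, and $g(PX)=E\{\eta_0(X^*)\mid W,PG\}$.

Put $\zeta=\|PG\|/\sqrt m$. Sublinearity and (F1) give $|h_\xi(X^*)-h_\xi(X)|\le WZ_\xi$, where
$$Z_\xi=\frac{6M_\xi\zeta}{\sqrt m}+\Big(|\zeta-1|+\frac{2\zeta}m\Big)\{h_\xi(QG)+h_\xi(-QG)\}.$$
This variable does not involve $W$. Jensen's inequality gives $\|h_\xi(\pm QG)\|_q\le\|h_\xi(G)\|_q$. Also $\|\zeta-1\|_q\le C_q/\sqrt m$. Hence $\|Z_\xi\|_q\le C_qM_\xi/\sqrt m$.

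The probability that $1\{h_\xi(X)>1\}$ and $1\{h_\xi(X^*)>1\}$ differ is therefore at most
$$E[\phi\{h_\xi(G)+Z_\xi\}-\phi\{(h_\xi(G)-Z_\xi)_+\}]\le CE[\{h_\xi(G)+Z_\xi\}^{\alpha-1}Z_\xi]\le C\pi_\xi/\sqrt m .$$
Thus $E|E\{\eta_0(X)\mid W,PG\}-g(PX)|\le C\pi/\sqrt m$. Combine this with (S.5) and the bound on $\eta-\eta_0$. Both $m^{-1/2}$ and $D^{-\kappa}$ are at most $C\omega(1/\lambda)$. ∎

### S5. Proofs of Theorems 1 and 3

Let $\Lambda$ be the minimum that appears in the bound to be proved. Since $\Delta\le2$, we may assume that $\Lambda$ is large.

Let $T'$ be any symmetric matrix, and let $v$ be a unit vector orthogonal to its leading $m$ eigenvectors. The $(m+1)$-th eigenvalue of $H$ is at most $\alpha/m$, so Weyl's inequality gives
$$v^\top Hv\le\alpha/m+2\|T'-I-H\|.\tag{S.6}$$
Suppose that $\|T'-T\|\le C\Lambda^{-c}$. By Lemma 2(iii) and (S.6), Proposition 1 applies to the leading eigenspace of $T'$, with $\lambda=C\Lambda^{-c}$ for suitable constants. By (2.1), that eigenspace has error at most $C\omega(\Lambda)$. Taking $T'=T$ proves Theorem 1.

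*Theorem 3(i).* By Lemma 2(ii), every unit $v$ satisfies
$$E[\exp\{p(v^\top U)^2/8\}\mid Y>y]\le\|r\|_2\,[E\exp\{p(v^\top U)^2/4\}]^{1/2}\le C .$$
With probability at least $1-4/k$, there are at least $k/2$ exceedances. Given their indices, the corresponding $x_i$ are independent draws from the law of $X$ given $Y>y$. By (F4) and Markov's inequality,
$$\Pr\{\|\widehat T-T\|>(p/k)^{1/4}\}\le C(p/k)^{1/4}.\tag{S.7}$$
Apply the preceding argument outside this event, and use $\Delta\le2$ on it.

*Theorem 3(ii).* We first show that $E(p/\|X\|^2\mid Y>y)\le C$. As $p$ is large, $p/\|G\|^2$ is bounded in $L^2$. The contribution of $\{W\ge1\}$ is therefore bounded, by Lemma 2(ii). On $\{W<1\}$, an exceedance with $\pi_\xi\le c_0$ requires $h_\xi(G)>1$, which has probability at most $Eh_\xi^{2\alpha}(G)\le C\pi_\xi^2$. The Cauchy–Schwarz inequality in $G$ gives
$$E[p\|X\|^{-2}1\{W<1,Y>y\}\mid\xi]\le C\pi_\xi EW^{-2}.$$
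This bound is immediate when $\pi_\xi>c_0$. Integrating over $\xi$ proves the claim.

Hence, with probability at least $1-C\varepsilon_0$, the average of $p/\|x_i\|^2$ over the exceedances is at most $1/\varepsilon_0$. Work on this event, on the event in (ii), and outside the event in (S.7) for the matrix built from the true $\mu$ and $\Sigma$. That matrix then has norm at most $C$.

Subtracting $\widehat\mu$ moves the direction of $x_i$ by at most $2\varepsilon_0/\|x_i\|$. By the Cauchy–Schwarz inequality, this changes the second moment matrix by at most $C\sqrt{\varepsilon_0}$. Multiplying the directions by $\widehat\Sigma^{-1/2}=I+O(\varepsilon_0)$ and renormalizing changes it by at most a further $C\varepsilon_0$. Thus $\|\widehat T-T\|\le C\Lambda^{-c}$.

Finally, each unit vector orthogonal to $\widehat{\mathcal S}_m$ is within $C\varepsilon_0$ of a unit vector orthogonal to $\widehat v_1,\dots,\widehat v_m$. Since $\|H\|\le\alpha$, inequality (S.6) holds on $\widehat{\mathcal S}_m^\perp$ with an extra term $C\varepsilon_0$. Proposition 1 applies as before. ∎

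### S6. Proof of Theorem 2

If $\mathcal S=\{0\}$, then $\Delta(\mathcal S)=2(1-\pi)$. Otherwise, rotational symmetry gives $\Pr(Y>y\mid PX)=g_y(\|PX\|)$ for some $g_y$ with values in $[0,1]$. Put $b_y(s)=Eg_y(s\|PU\|)$. Since $\eta$ is an indicator,
$$Eb_y(R)=\pi,\qquad\Delta(\mathcal S)=2-2E\{b_y(R)\mid R>y\}.$$

Fix $\varepsilon>0$. The variable $\log\|PU\|$ has a density, and translation is continuous in $L^1$. Hence there is $t>1$, not depending on $y$, such that $|b_y(s)-b_y(y)|\le\varepsilon$ for $y/t\le s\le ty$. Therefore
$$\{b_y(y)-\varepsilon\}\Pr(y/t<R\le y)\le\pi .$$
The tail assumption gives $b_y(y)\le\varepsilon+o(1)$. It follows that
$$E\{b_y(R)\mid R>y\}\le b_y(y)+\varepsilon+\Pr(R>ty\mid R>y)\le2\varepsilon+o(1).$$
Let $\varepsilon\to0$. ∎

### S7. Proof of Theorem 4

The construction uses the maximum of independent Gaussian variables, the standard example of small fluctuations (Chatterjee 2014).

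*Step 1: the models.* Let $B=(b_1,\dots,b_N)$ have orthonormal columns, where $N_0\le N\le p$ and $N_0$ is a large constant. Put
$$h_B(x)=\max_j(b_j^\top x)_+,\qquad Y=y-1+1\{h_B(X)>t\}+\xi,$$
with $\xi$ uniform on $(0,1)$. Choose $t$, which does not depend on $B$, so that $\Pr(Y>y)=\pi$. Then $K_\xi=\{h_B\le t\}$ and $\pi_\xi=\pi$, so the model belongs to $\mathcal M(p,\pi)$. Its conditional exceedance probability is $\eta_B=1\{h_B>t\}$.

Let $\theta=1/(12e^3)$. Define $z$ by $\Pr\{N(0,1)>z\}=\theta/N$, and put $z'=z-1/z$. For large $N_0$, we have $\Pr\{N(0,1)>z'\}\le3\theta/N$ and $z\asymp\sqrt{\log N}\asymp Eh_B(G)$. By Lemma 2(i), $\pi\asymp(z/t)^\alpha$.

*Step 2: a subspace that misses half of $B$.* We claim that
$$\operatorname{tr}(B^\top P_{\mathcal S}B)\le N/2\quad\Longrightarrow\quad\Delta(\mathcal S)\ge c/\log N.\tag{S.8}$$
Let $G'$ be obtained from $G$ by resampling $QG$. Since $\eta_B$ is an indicator,
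$$\begin{aligned}\pi\Delta(\mathcal S)&=2E\operatorname{Var}\{\eta_B(X)\mid PX\}\ge2E\operatorname{Var}\{\eta_B(X)\mid W,PG\}\\&=E|\phi\{h_B(G)/t\}-\phi\{h_B(G')/t\}|.\end{aligned}$$

The correlations $\rho_{ij}$ between $b_i^\top G$ and $b_j^\top G'$ are the entries of $B^\top PB$, and $0\preceq B^\top PB\preceq I$. The set $J=\{i:\rho_{ii}\le3/4\}$ has at least $N/3$ elements. For $i\in J$, we have $\sum_j\rho_{ij}^2\le\rho_{ii}\le3/4$.

Let $F_i=\{b_i^\top G>z\}$, $F_j'=\{b_j^\top G'>z'\}$ and $F'=\bigcup_jF_j'$. By (F2),
$$\Pr(F_i\cap F_j')\le(3\theta^2/N^2)^{1/(1+|\rho_{ij}|)}.$$
Fix $i\in J$. If $|\rho_{ij}|\le1/\log N$, the right side is at most $3e^3\theta^2/N^2$. There are at most $\log^2N$ other indices $j$. Each contributes at most $N^{-1.07}$, because $|\rho_{ij}|\le\sqrt3/2$. Hence $\Pr(F_i\cap F')\le\theta/(2N)$ for large $N_0$.

The events $F_i$ are independent, so Bonferroni's inequality gives
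$$\Pr\Big(\bigcup_{i\in J}F_i\setminus F'\Big)\ge\frac\theta6-\frac{\theta^2}2\ge\frac\theta{12}.$$
On this event, $h_B(G)>z$ and $h_B(G')\le z'$. If $\pi_0$ is small, then $z/t$ is small, and (A1) gives
$$\phi(z/t)-\phi(z'/t)\ge c(z/t)^\alpha z^{-2}\ge c\pi/\log N .$$
This proves (S.8).

*Step 3: information.* Let $B$ consist of the first $N$ columns of a Haar matrix in $SO(p)$. The variables $(W_i,G_i,\xi_i)$ are independent of $B$. Given them, the data are determined by the $n$ exceedance indicators. The mutual information $\mathcal I$ between $B$ and the data is therefore at most $n$ times the conditional entropy of $1\{Y>y\}$ given $W$.

A Bernoulli variable with mean $u$ has entropy at most $2\sqrt u$. By (F1) and Markov's inequality, $\Pr(Y>y\mid W)\le C\min\{1,(Wz/t)^{4\alpha}\}$. Using (A1), we find
$$\mathcal I\le Cn\,E\min\{1,(Wz/t)^{2\alpha}\}\le Cn(z/t)^\alpha\le Ck .$$

For fixed $\mathcal S$ of dimension at most $p/4$, the function $\operatorname{tr}(B^\top P_{\mathcal S}B)$ has mean at most $N/4$ and is $2\sqrt N$-Lipschitz. By (F5) and (F6), every estimator of dimension at most $p/4$ satisfies
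$$E\operatorname{tr}(B^\top P_{\widehat{\mathcal S}}B)\le N/4+C\sqrt{Nk/p}.$$
If $N\ge C_1k/p$ for a large constant $C_1$, this is at most $3N/8$. The hypothesis of (S.8) then holds with probability at least $1/4$. Hence, on average over $B$,
$$E\Delta(\widehat{\mathcal S})\ge c/\log N.\tag{S.9}$$

*Step 4: conclusion.* For (i), take $N=\max\{N_0,\min(2m,\lceil C_1k/p\rceil)\}\le p$. If $N\ge2m$, then (S.8) applies to every subspace of dimension at most $m$. Otherwise $N\ge C_1k/p$, and (S.9) applies.

For (ii), take $N=\max(N_0,\lceil C_1k/p\rceil)$, which is at most $p/4$ under the stated conditions. Fix $\varepsilon>0$. Choose $\widehat B$ from a countable dense set so that the $L^1$ distance from $\eta_{\widehat B}$ to $\widehat\eta$ is within $\varepsilon\pi$ of its infimum. By (2.1) and the triangle inequality,
$$\Delta(\operatorname{span}\widehat B)\le4L(\widehat\eta)+2\varepsilon .$$
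Apply (S.9) and let $\varepsilon\to0$. ∎

### S8. Proof of Theorem 5

If $k/p$ is bounded along a subsequence, Theorem 4(ii) excludes uniform consistency.

Suppose now that $k/p\to\infty$, so that $m\to\infty$. All the estimates below are uniform over $\mathcal M(p,\pi)$. Condition on the first sample, and put $\mathcal S=\widehat{\mathcal S}_m$. For cell $j$, let $q_j$ be the probability that $PX$ lies in it. Let $\pi_j$ be the probability that, in addition, $Y>y$. Let $\bar\eta$ equal $\pi_j/q_j$ on that cell, and let $\widehat\eta_j$ be the value of the estimator there. We ignore cells with $q_j=0$.

Since $E\widehat\eta_j\le\pi_j/q_j$, the conditional expectation of $L(\widehat\eta)$ is always at most $2$. By Section S5, with probability tending to one, Proposition 1 applies to $\mathcal S$ with $\lambda\to0$. On that event,
$$E|\eta(X)-\bar\eta(PX)|\le2E|\eta(X)-g(PX)|=o(\pi).$$

It remains to compare $\widehat\eta$ with $\bar\eta$. The number $n_j$ of points of the second sample in cell $j$ is binomial. Hence $E(n_j^{-1};n_j>0)\le2/(nq_j)$ and $\Pr(n_j=0)\le1/(nq_j)$. It follows that
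$$q_jE|\widehat\eta_j-\pi_j/q_j|\le\min\{2\pi_j,(3\pi_j/n)^{1/2}\}.\tag{S.10}$$

Call a cell *central* if it meets $\{x:m^{-1}\le\pi^{1/\alpha}\|x\|/\sqrt m\le m\}$. There are at most $C(3m)^{2m+2}=o(k)$ central cells. By (S.10) and the Cauchy–Schwarz inequality, their total contribution is $o(\pi)$.

For the other cells, write $\|PX\|/\sqrt m=W\zeta$ as in Section S4. Three bounds apply.

- By Lemma 2(ii), $\Pr(Y>y,\ \zeta\notin[1/2,2])=o(\pi)$.
- By (S.1), $\Pr(W>m\pi^{-1/\alpha}/2)\le C\pi m^{-\alpha}=o(\pi)$.
- The calculation (S.4) holds with $h_\xi(G)$ in place of $\bar h_\xi$, for any $1\le D\le\pi^{-1/2}$. Take $D=\min\{(m/2)^{\alpha/2},\pi^{-1/2}\}$ and use (S.2). This gives $\Pr(Y>y,\ W\le2\pi^{-1/\alpha}/m)\le C\pi D^{-\kappa}=o(\pi)$.

The non-central cells therefore have $\sum_j\pi_j=o(\pi)$. By (S.10), they also contribute $o(\pi)$. ∎
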